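# Convergence Theorems for Estimation of Distribution Algorithms with Hill Climbing

Claude

*Autonomous unpublished manuscript*

## Abstract

With an exact factorization and an infinite population, the Factorized Distribution Algorithm (FDA) converges to the optima under every Boltzmann schedule with $\sum_t\Delta\beta_t=\infty$. Mühlenbein left open what happens when the sampled points are improved by hill climbing. We answer this question for bit strings and hill climbers which flip one bit at a time.

Consider infinite populations and exact factorizations with $m\ge2$ cliques. Boltzmann selection gives convergence for all functions if and only if $\sum_t m^{-t}\Delta\beta_t=\infty$. Tournament selection does so if and only if the tournament size is at least $m$. Truncation selection and the adaptive schedule SDS always give convergence. The counterexamples are chains of bounded clique size, and they work for every such hill climber.

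The failure also occurs on almost all long random chains with scopes of length $K\ge19$. For two standard hill climbers and Boltzmann schedules of at most exponential growth, cliques of length up to $2K-19$ fail. Cliques of length $2K-1$ restore the classical theorem. Finally we give functions which FDA optimizes with a polynomial population, but on which it needs exponentially many samples once hill climbing is added.

**Keywords**

Estimation of distribution algorithms, hill climbing, Boltzmann selection, tournament selection, running intersection property, lower bounds

## 1 Introduction

An *Estimation of Distribution Algorithm* (EDA) repeatedly selects good points, fits a probabilistic model to them, and samples new points from the model. In the *Factorized Distribution Algorithm* (FDA) the model is derived from an additive decomposition of the fitness function. Mühlenbein et al. (1999) proved that FDA with an exact factorization and Boltzmann selection converges to the global optima. Other selection methods were treated by Zhang (2004) and by Zhang and Mühlenbein (2004). These theorems assume an infinite population.

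In applications the sampled points are often improved by a hill climber before selection. Large gains have been reported for this combination (Mühlenbein and Mahnig, 2002; Radetic et al., 2009). Mühlenbein (2009) collects the convergence theorems for FDA and for the Markov network algorithm MN-GIBBS. He ends by naming convergence theorems for EDAs with hill climbing as unfinished work.

One might expect the known theorems to carry over, because a hill climber never lowers the fitness and never moves an optimum. We show that they do not. The model recombines parts of the optimum with parts of other points. Without hill climbing, the parts survive in these hybrids and are later put together again. A hill climber can move every hybrid to a better point from which the optimum is never rebuilt.

The table gives the exact conditions for convergence on all functions having an exact factorization with $m\ge2$ cliques. The population is infinite, and the hill climber flips single bits until it reaches a local optimum.

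| Selection | Convergence for all functions |
|---|---|
| Boltzmann, schedule $\Delta\beta_t$ | if and only if $\sum_t m^{-t}\Delta\beta_t=\infty$ |
| Tournament of size $s\ge2$ | if and only if $s\ge m$ |
| Truncation, or the adaptive schedule SDS | always |

It is known that local search can be harmful. The closest earlier result is by Neumann et al. (2008). They construct a function on which local search turns a polynomial running time of an ant algorithm with a univariate model into an exponential one. Sudholt (2009) proves superpolynomial gaps for memetic evolutionary algorithms, and Benito et al. (2026) compare ways of adding local search to such algorithms. These papers do not treat exact multivariate models or the loss of convergence in an infinite population.

Our mechanism has a relative in population genetics. Recombination can keep a rare, superior genotype from spreading when its hybrids are unfit (Crow and Kimura, 1965; Park and Krug, 2011). An exact factorization excludes this situation, because it preserves the mean fitness. We use the hill climber to remove hybrids which are not unfit.

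The paper is organized as follows. Section 2 proves the sufficient conditions, gives a condition on the factorization which makes hill climbing safe, and discusses MN-GIBBS. Section 3 constructs a function showing that the conditions in the table are necessary. Random functions on a chain are treated in section 4, and finite populations in section 5.

## 2 Convergence theory for infinite samples

We maximize a non-constant function $f:\{0,1\}^n\to\mathbb R$. Its maximum is $f^*$, its range is $R=f^*-\min f$, and $\gamma>0$ is the smallest difference between two distinct values. The mean fitness under a distribution $p$ is $E_pf$. Marginal probabilities are written $p(\mathbf x_S)$.

**Definition 1** *Let $S_1,\dots,S_m$ cover $\{1,\dots,n\}$. These sets are called* cliques*. Their* separators *and* residuals *are*
$$C_j=S_j\cap(S_1\cup\dots\cup S_{j-1}),\qquad B_j=S_j\setminus C_j .$$
*The cliques have the* running intersection property *(RIP) if each $C_j$ with $j\ge2$ lies in an earlier clique. In that case the* factorization *of a distribution $q$ is*
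$$\Pi q(\mathbf x)=\frac{\prod_{j=1}^m q(\mathbf x_{S_j})}{\prod_{j=2}^m q(\mathbf x_{C_j})},\tag{1}$$
*with value $0$ if the numerator vanishes. The factorization is* exact *for $f$ if in addition $f(\mathbf x)=\sum_j f_j(\mathbf x_{S_j})$.*

We use two standard facts (Lauritzen, 1996; Mühlenbein et al., 1999).

**Lemma 1** *Let the cliques have the RIP.*

*(a) $\Pi q$ is a distribution with the same marginal as $q$ on every clique.*

*(b) If $q$ is a product of nonnegative functions of the $\mathbf x_{S_j}$, then $\Pi q=q$.*

**Definition 2** *A* hill climber *repeatedly flips a bit whose flip strictly increases $f$. It stops when there is no such bit, that is, at a* local optimum*. The rule which chooses among the improving bits is arbitrary and may be random.*

**Definition 3** *A* selection *maps a distribution $r$ to a distribution $q(\mathbf x)=r(\mathbf x)\,\omega(f(\mathbf x))$. Here $\omega\ge0$ is non-decreasing and may depend on $r$ and on the generation.*

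We consider four selection methods.

- *Boltzmann selection* has $\omega(v)\propto e^{\Delta\beta_t v}$ for a schedule $\Delta\beta_t>0$.
- *SDS* is Boltzmann selection with $\Delta\beta_t=c_0/\sigma$, where $c_0>0$ is a constant and $\sigma^2=\mathrm{Var}_r f$ (Mahnig and Mühlenbein, 2001). If $\sigma=0$, then $q=r$.
- *Tournament selection* of size $s\ge2$ draws $s$ independent points from $r$ and keeps a best one, breaking ties uniformly.
- *Truncation selection* keeps the best fraction $\tau\in(0,1)$ of $r$. Points at the threshold value are kept proportionally.

For an infinite population, FDA with hill climbing is the following iteration.

**FDA-HC**

- **STEP 0:** Let $p_0$ be uniform and $t=0$.
- **STEP 1:** Let $r_t$ be the distribution of the end point of the hill climber, started from $p_t$.
- **STEP 2:** Apply selection to $r_t$, giving $q_t$.
- **STEP 3:** Let $p_{t+1}=\Pi q_t$.
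- **STEP 4:** Increase $t$ by one and return to **STEP 1**.

We say that FDA-HC *converges* if $p_t(f=f^*)\to1$. The factorization is always assumed to be exact. As in Zhang and Mühlenbein (2004), we follow the mean fitness.

**Lemma 2** *For every $t$ and every global optimum $\mathbf x^*$,*
$$E_{p_t}f\le E_{r_t}f\le E_{q_t}f=E_{p_{t+1}}f,\tag{2}$$
$$r_{t+1}(\mathbf x^*)\ge p_{t+1}(\mathbf x^*)\ge q_t(\mathbf x^*)^m>0 .\tag{3}$$

**Proof:** Climbing does not lower $f$. Since $\omega$ is non-decreasing, $q_t(f>v)\ge r_t(f>v)$ for every $v$, and $q_t(\mathbf x^*)\ge r_t(\mathbf x^*)$. The equality in (2) follows from lemma 1(a). The hill climber does not move $\mathbf x^*$, and (1) gives $\Pi q(\mathbf x)\ge q(\mathbf x)^m$. Positivity follows by induction. ◇

The means in (2) therefore increase to a common limit $\bar f$. The algorithm converges if and only if $\bar f=f^*$.

### 2.1 A convergence theorem for Boltzmann selection

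**Theorem 1** *Let the factorization have $m\ge2$ cliques. FDA-HC with Boltzmann selection converges if*
$$\sum_{t\ge0} m^{-t}\Delta\beta_t=\infty .\tag{4}$$

**Proof:** Suppose $\bar f<f^*$. By (2) there is $\epsilon>0$ with $q_t(f<f^*)\ge\epsilon$ for all $t$. Let $Z_t=\sum_{\mathbf x}r_t(\mathbf x)e^{\Delta\beta_tf(\mathbf x)}$. Then $\epsilon Z_t\le e^{\Delta\beta_t(f^*-\gamma)}$, and so
$$q_t(\mathbf x^*)\ge\epsilon\, e^{\gamma\Delta\beta_t}\,r_t(\mathbf x^*).$$
Put $\alpha_t=-\ln r_t(\mathbf x^*)\ge0$. By (3),
$$\alpha_{t+1}\le m\,\bigl(\alpha_t-\gamma\Delta\beta_t+\ln(1/\epsilon)\bigr).$$
Dividing by $m^{t+1}$ and summing gives
$$\gamma\sum_{t<T}m^{-t}\Delta\beta_t\le\alpha_0+2\ln(1/\epsilon)$$
for every $T$. This contradicts (4). ◇

Condition (4) asks for exponential growth of the schedule. It rests on the crude bound $\Pi q(\mathbf x)\ge q(\mathbf x)^m$, which also holds when the cliques have nothing to do with $f$. Nevertheless, section 3 shows that the condition is necessary.

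### 2.2 A convergence theorem for other selection methods

In this section the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $f$, $n$ and the selection method. They do not depend on $t$ or $r$.

**Definition 4** *A selection method has* order $s$ *if, for all distributions $r$ and all values $v$ of $f$,*
$$E_qf-E_rf=\Omega(\mathrm{Var}_rf),\tag{5}$$
$$q(f<v)=O\bigl(r(f\ne v)^s\bigr).\tag{6}$$

**Lemma 3** *Tournament selection of size $s$ has order $s$. Truncation selection and SDS have every order.*

**Proof:** Write $\delta=r(f\neq v)$.

For a tournament, let $f'$ and $f''$ be the fitness values of two independent points. The gain in mean fitness is at least $\frac12E|f'-f''|\ge\mathrm{Var}_rf/R$. Also $q(f<v)=r(f<v)^s$.

For truncation with threshold value $\theta$, the gain is $1-\tau$ times the difference between the means of the kept part and the discarded part. This difference is at least $E_r|f-\theta|\ge \mathrm{Var}_rf/R$. If $\delta\le1-\tau$, then $q(f<v)=0$. This gives (6) for every $s$.

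For SDS the case $\sigma=0$ is trivial. Otherwise the gain is the integral over $0\le b\le\Delta\beta_t$ of the variance of $f$ under the distribution proportional to $re^{bf}$. We have $\Delta\beta_t\ge c_0/R$. For $b\le c_0/R$ this distribution is at least $e^{-c_0}r$, so its variance is at least $e^{-c_0}\mathrm{Var}_rf$. This gives (5). Finally $\sigma\le R\sqrt\delta$. For $\delta\le1/2$ we get
$$q(f<v)\le2\exp\bigl(-c_0\gamma/(R\sqrt\delta)\bigr),$$
which gives (6) for every $s$. ◇

**Theorem 2** *Let the factorization have $m\ge2$ cliques. FDA-HC converges for every selection method of order $m$. In particular it converges for truncation selection, for SDS, and for tournaments of size $s\ge m$.*

**Proof:** By (2) and (5), $\mathrm{Var}_{r_t}f\to0$. So $\bar f$ is a value of $f$, and $\delta_t=r_t(f\ne\bar f)\to0$. Suppose $\bar f<f^*$ and put $A_t=r_t(f>\bar f)$. By (3), $0<A_t\le\delta_t$.

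*Upper bound on $\delta_t$.* Since $E_{q_t}f\le\bar f$, we have $\gamma\,q_t(f>\bar f)\le R\,q_t(f<\bar f)$. Together with (6) this gives
$$A_t\le q_t(f>\bar f)\le q_t(f\ne\bar f)=O(\delta_t^m).\tag{7}$$
By (2) and (7),
$$RA_{t+1}-\gamma\,r_{t+1}(f<\bar f)\ \ge\ E_{r_{t+1}}f-\bar f\ \ge\ E_{q_t}f-\bar f\ \ge\ -O(\delta_t^m).$$
Hence $\delta_{t+1}=O(\delta_{t+1}^m+\delta_t^m)$. As $\delta_t\to0$ and $m\ge2$, it follows that $\delta_{t+1}=O(\delta_t^m)$. Iterating from a sufficiently late generation gives, for large $t$,
$$\ln(1/\delta_t)=\Omega(m^t).\tag{8}$$

*Lower bound on $A_{t+1}$.* We claim that, for large $t$,
$$A_{t+1}\ge p_{t+1}(f>\bar f)=\Omega\bigl(A_t^m/\sqrt{\delta_t}\bigr).\tag{9}$$
The first inequality holds because climbing does not lower $f$. For the second, choose $\mathbf x$ with $f(\mathbf x)>\bar f$ and $q_t(\mathbf x)\ge2^{-n}A_t$. If $q_t(\mathbf x_{C_m})\le\sqrt{\delta_t}$, then (1) gives $p_{t+1}(\mathbf x)\ge q_t(\mathbf x)^m/\sqrt{\delta_t}$, as required.

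Otherwise some $\mathbf y$ satisfies $\mathbf y_{C_m}=\mathb x_{C_m}$ and $q_t(\mathbf y)\ge2^{-n}\sqrt{\delta_t}$. By (7), for large $t$ we have $f(\mathbf y)=\bar f$ and $q_t(\mathbf y)\ge q_t(\mathbf x)/\sqrt{\delta_t}$.

Exchange the bits in $B_m$ between $\mathbf x$ and $\mathbf y$. Each of the two resulting points agrees with one parent on $S_m$ and with the other parent on all remaining cliques. Their fitness values therefore add up to $f(\mathbf x)+f(\mathbf y)>2\bar f$, so one of them has fitness above $\bar f$. Its probability under $p_{t+1}$ is at least
$$q_t(\mathbf x)^{m-1}q_t(\mathbf y)\ge q_t(\mathbf x)^m/\sqrt{\delta_t}.$$
This proves (9).

Put $\alpha_t=-\ln A_t\ge0$. By (9),
$$\frac{\alpha_{t+1}}{m^{t+1}}\le\frac{\alpha_t}{m^t}-\frac{\ln(1/\delta_t)}{2m^{t+1}}+O(m^{-t}).$$
By (8), the nonnegative sequence $\alpha_t/m^t$ eventually decreases by a fixed amount in every generation. This is impossible. ◇

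### 2.3 Factorizations which contain the Markov blankets

The *gain* of a flip is the change of $f$ it causes. Let the Markov blanket $MB(i)$ be the set of other variables on which the gain of flipping bit $i$ depends.

**Theorem 3** *Suppose that every set $\{i\}\cup MB(i)$ lies in a clique. Then FDA-HC with Boltzmann selection converges whenever $\sum_t\Delta\beta_t=\infty$.*

**Proof:** The distribution $q_{t-1}$ is supported on local optima. So a point with $p_t(\mathbf x)>0$ agrees on each clique with some local optimum. Whether bit $i$ is improving can be read from a single clique. Hence $\mathbf x$ is itself a local optimum, and $r_t=p_t$ for $t\ge1$.

It follows that $q_t$ is a product of functions of the cliques, and lemma 1(b) gives $p_{t+1}=q_t$. Therefore
$$p_t\propto p_1\exp\bigl((\Delta\beta_1+\dots+\Delta\beta_{t-1})f\bigr).$$
By (3), $p_1$ is positive at the optima, and the claim follows. ◇

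### 2.4 MN-GIBBS with hill climbing

MN-GIBBS replaces STEP 3 by Gibbs sampling with the conditionals $q_t(x_i\mid\mathbf x_{MB(i)})$. We let each new point be the result of a fixed number of Gibbs steps from a uniform start. A fixed default conditional is used for blanket patterns of probability zero.

**Proposition 1** *Suppose that no flip has gain zero. For MN-GIBBS with hill climbing and any Boltzmann schedule we have $p_1=p_2=\cdots$, and every local optimum keeps probability at least $2^{-n}$.*

**Proof:** Suppose the support of $q_t$ is the set of all local optima, as it is for $t=0$. In a local optimum, $x_i$ is the unique best value given its blanket. So the conditionals do not depend on the probabilities in $q_t$, and every local optimum is absorbing for the sampler. Hence $p_{t+1}$ is at least $2^{-n}$ at each local optimum, and $q_{t+1}$ has the same support as $q_t$. ◇

Thus selection has no effect on this algorithm.

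## 3 The conditions cannot be weakened

### 3.1 The function $f_{Lock}$

Let $m\ge2$ and $k\ge3$. The function has $n=(k+4)m-3$ bits:

- *blocks* $\mathbf u_1,\dots,\mathbf u_m$ of $k$ bits each;
- *alarms* $a_j,b_j$ for $1\le j<m$;
- *locks* $l_1,\dots,l_{2m-1}$.

We use the trap function (Deb and Goldberg, 1993). For a block with $i$ ones, $\mathrm{trap}(\mathbf u)$ equals $k$ if $i=k$, and $k-1-i$ otherwise. Let $X_j=1$ if $\mathbf u_j=1^k$, and $X_j=0$ otherwise. Define
$$
\begin{aligned}
f_{Lock}={}&25\sum_{j=1}^m\mathrm{trap}(\mathbf u_j)\\
&+\sum_{j=1}^{m-1}\Bigl[12(a_j-b_j)(X_j-X_{j+1})+(a_j+b_j)(5l_{2j}-6)\Bigr]\\
&-2\sum_{i=1}^{2m-2}|l_{i+1}-l_i|-l_1+\frac1{2m}\sum_{i=1}^{2m-1}l_i .
\end{aligned}\tag{10}
$$
An exact factorization is given by the $m$ cliques
$$S_j=\{a_{j-1},l_{2j-2},b_{j-1}\}\cup\mathbf u_j\cup\{l_{2j-1}\}\cup\{a_j,l_{2j},b_j\},\tag{11}$$
where variables with undefined indices are omitted. The cliques form a chain. Each has at most $k+7$ bits, and each bit lies in at most two of them.

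Let $\mathbf x^*$ be the point with all blocks equal to $1^k$ and all other bits $0$. Let $\mathbf 0$ be the zero string. A point is *locked* if all its locks equal $1$.

An alarm detects two neighboring blocks which differ. It then sets a lock, and the locks spread along the chain.

**Lemma 4** *The unique global optimum is $\mathbf x^*$. Every other point is worse by at least $1/(2m)$.*

**Proof:** Define
$$D(\mathbf x)=\sum_j(1-X_j)+\sum_j(a_j+b_j)+\sum_i|l_{i+1}-l_i|+l_1 .$$
Each block with $X_j=0$ loses at least $25$ in the first line of (10). The $j$-th bracket in the second line is at most $12|X_j-X_{j+1}|-a_j-b_j$. Also $\sum_j|X_j-X_{j+1}|\le2\sum_j(1-X_j)$. Hence
$$f_{Lock}(\mathbf x^*)-f_{Lock}(\mathbf x)\ge D(\mathbf x)-1+\frac1{2m}.\tag{12}$$
For $\mathbf x\ne\mathbf x^*$ we have $D(\mathbf x)\ge1$. ◇

**Lemma 5** *The following statements hold for every hill climber.*

*(a) A block equal to $0^k$ or $1^k$ never changes. A block with at most $k-2$ ones only loses ones, and ends at $0^k$.*

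*(b) Two consecutive locks equal to $1$ never change.*

*(c) The points $\mathbf x^*$ and $\mathbf 0$ are local optima. Every other local optimum is locked.*

*(d) If all alarms and locks are $0$ and every block has at most $k-2$ ones, the climb ends at $\mathbf 0$.*

**Proof:** We determine the signs of all gains.

A flip in a block changes the trap value. If it also changes $X_j$, the first line of (10) changes by $25k$ in absolute value, and the second by at most $24$. So a flip in a block is improving exactly when it improves the trap. This gives (a).

Setting $a_j$ from $0$ to $1$ has gain $12(X_j-X_{j+1})+5l_{2j}-6$. This is positive if $(X_j,X_{j+1})=(1,0)$ and negative otherwise. The same holds for $b_j$ with the pair $(0,1)$.

Now consider setting $l_i$ from $0$ to $1$. The gain is the sum of the following terms:

- $1/(2m)$;
- $+2$ for each neighboring lock equal to $1$, and $-2$ for each neighboring lock equal to $0$;
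- $-1$ if $i=1$;
- $5(a_j+b_j)$ if $i=2j$.

The gain is therefore positive if a neighboring lock is $1$, or if $i=2j$ and $a_j+b_j\ge1$. In all other cases it is negative. This gives (b).

In a local optimum, every block is $0^k$ or $1^k$ and all locks are equal. If the locks are $0$, then no alarm is set, so all blocks are equal. Conversely, the signs above show that $\mathbf x^*$ and $\mathbf 0$ have no improving flip. This gives (c).

In (d) all $X_j$ remain $0$, so no alarm and no lock is ever set. ◇

The proof also shows that every gain has absolute value at least $1/(2m)$.

### 3.2 One generation

Write
$$w_t=r_t(\mathbf x^*),\qquad \phi_t=r_t(\mathbf 0),\qquad \rho_t=w_t/\phi_t .$$
Let $w_t'$ and $\phi_t'$ be the probabilities of $\mathbf x^*$ and $\mathbf 0$ under $q_t$.

A uniform block has at least $k-1$ ones with probability
$$\eta=(k+1)2^{-k}.$$
By lemma 5(a) we have $w_0\le\eta^m$. By lemma 5(d) we have $\phi_0\ge2^{-(4m-3)}(1-\eta)^m$. For $k\ge8$ this gives
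$$\phi_0\ge e^{-3m},\qquad\rho_0\le(e^3\eta)^m<1.\tag{13}$$

The next lemma applies to the cliques (11). We state it more generally for use in section 4.

**Lemma 6** *Let the cliques have the RIP. Suppose that every block lies in a clique, that no clique meets two blocks, and that every clique and every separator $C_j$ with $j\geq 2$ contains a lock. Then*
$$p_{t+1}(\mathbf x^*)=w_{t+1}=\frac{(w_t')^m}{(w_t'+\phi_t')^{m-1}},\qquad \phi_{t+1}=\frac{(\phi_t')^m}{(w_t'+\phi_t')^{m-1}} .\tag{14}$$

**Proof:** In the support of $q_t$, all locks of a point are equal. Since every separator contains a lock, the same holds in the support of $\Pi q_t$.

Let $q^0$ be $q_t$ conditioned on all locks being $0$. By lemma 5(c) it is supported on $\{\mathbf x^*,\mathbf 0\}$. For a point with all locks $0$, every marginal in (1) is $w_t'+\phi_t'$ times the corresponding marginal of $q^0$. The numerator has one more factor than the denominator. So on these points
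$$\Pi q_t=(w_t'+\phi_t')\,\Pi q^0 .$$

Let $\tilde q$ choose the blocks independently, each equal to $1^k$ with probability $w_t'/(w_t'+\phi_t')$ and to $0^k$ otherwise. All other bits are $0$. Since no clique meets two blocks, $\tilde q$ and $q^0$ have the same clique marginals. By lemma 1(b), $\Pi q^0=\Pi\tilde q=\tilde q$.

Now apply the hill climber. Locked points stay locked. Points containing both kinds of blocks keep their blocks, so they reach neither $\mathbf x^*$ nor $\mathbf 0$. The points $\mathbf x^*$ and $\mathbf 0$ do not move. This proves (14). ◇

### 3.3 The lower bounds

**Theorem 4** *Let $m\ge2$ and $\sum_tm^{-t}\Delta\beta_t<\infty$. There is a function with an exact chain factorization, consisting of $m$ cliques of at most $15$ bits, with the following property. For every hill climber, FDA-HC with this Boltzmann schedule gives the unique optimum probability*
$$p_t(\mathbf x^*)\le\exp(-\Omega(m^t)).$$

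**Proof:** Take $f=\epsilon f_{Lock}$ with $k=8$. Then $f(\mathbf x^*)-f(\mathbf 0)=25\epsilon m$. By (14),
$$\ln\rho_{t+1}=m\ln(w_t'/\phi_t')=m\,(\ln\rho_t+25\epsilon m\,\Delta\beta_t).$$
Hence
$$m^{-t}\ln\rho_t\le m\ln(e^3\eta)+25\epsilon m\sum_{j\ge0}m^{-j}\Delta\beta_j .\tag{15}$$
For small $\epsilon>0$ the right side is negative. Finally $p_t(\mathbf x^*)\le w_t\le\rho_t$. ◇

**Example 1:** Let $m=2$ and let $\Delta\beta_t$ be constant, or any polynomial in $t$ with positive values. On the function of theorem 4, FDA converges to the optimum. With hill climbing, the probability of the optimum tends to zero doubly exponentially.

**Theorem 5** *For every $s\ge2$ there is a $k$ with the following property. For every $m>s$ and every hill climber, FDA-HC on $f_{Lock}$ with the cliques (11) and tournaments of size $s$ has*
$$p_t(\mathbf x^*)\le\exp(-4ms^{t+2}).$$

**Proof:** Choose $k\ge8$ with $\eta\le e^{-4s^2-3}$. The winner of a tournament lies in a given set if all competitors do, and only if some competitor does. Hence
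$$w_t'\le s\,w_t,\qquad\phi_t'\ge\phi_t^s .\tag{16}$$
Put $H_t=4ms^t$. We prove by induction that
$$\ln(1/\phi_t)\le H_t-m,\qquad\ln(1/\rho_t)\ge s^2H_t .$$
For $t=0$ this follows from (13) and the choice of $k$. If it holds for $t$, then (16) gives
$$\ln(\phi_t'/w_t')\ge s^2H_t-(s-1)(H_t-m)-\ln s\ge(s^2-s+1)H_t .$$
By (14) and $m\ge s+1$,
$$\ln(1/\rho_{t+1})\ge(s^3+1)H_t\ge s^2H_{t+1}.$$
Moreover $w_t'\le\phi_t'$, so $\phi_{t+1}\ge2^{-m}\phi_t^s$. Thus
$$\ln(1/\phi_{t+1})\le m+s(H_t-m)\le H_{t+1}-m .$$
The theorem follows from $p_t(\mathbf x^*)\le\rho_t$. ◇

**Summary:** Theorems 1, 2, 4 and 5 prove the table of the introduction. Condition (4) is necessary even for chains with cliques of at most $15$ bits. No fixed tournament size works for all chains of bounded clique size.

## 4 Random functions on a chain

We now show that the failure does not depend on a specially designed function. Consider the adjacent version of Kauffman's model,
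$$f(\mathbf x)=\sum_{i=1}^{n-K+1}f_i(x_i,\dots,x_{i+K-1}),$$
where all table entries are independent and uniform in $[0,1]$. For $L\ge K$, the intervals of length $L$ are the cliques of an exact factorization.

For $L=2K-1$ the cliques contain the Markov blankets, so theorem 3 applies. For Boltzmann selection this length is optimal up to an additive constant.

**Theorem 6** *Fix $K$ and $L$, and consider FDA-HC in one of the following settings.*

*(a) $K\le L\le2K-19$. The Boltzmann schedule satisfies $\Delta\beta_t\le\Gamma^{t+1}$ for a constant $\Gamma\ge1$. The hill climber always flips the first improving bit, or always flips a uniformly chosen improving bit.*

*(b) $K\le L\le2K-K_s$, where $K_s$ is a suitable constant depending only on $s$. Selection is by tournaments of size $s$, and the hill climber is arbitrary.*

*There is $c>0$ such that, for large $n$, a random function has the following properties with probability at least $1-e^{-cn}$:*
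$$p_t(f=f^*)\to0\qquad\text{and}\qquad\lim_{t\to\infty}E_{p_t}f\le f^*-cn .$$

**Proof:** In case (a) take $k=8$ and an integer $m\ge2\Gamma$. In case (b) take $m=s+1$, $k$ as in theorem 5, and $K_s=2k+3$. In both cases $L\le2K-2k-3$.

*Layout.* Put $h=K-k-4$. Place the variables of $f_{Lock}$ in an interval $I$ in the order
$$\mathbf u_1\,l_1\ [h]\ a_1\,l_2\,b_1\ [h]\ \mathbf u_2\,l_3\ [h]\ a_2\,l_4\,b_2\ [h]\ \cdots\ \mathbf u_m\,l_{2m-1},$$
where $[h]$ stands for $h$ filler bits. Add a buffer of $2K$ further filler bits on each side of $I$. We call $I$ together with its buffers a *segment*.

Let $F$ be $f_{Lock}$ minus the sum of the filler bits of the segment. Filler bits do not affect the other gains, and every climb sets them to $0$. So lemmas 4–6 and the bounds (13) remain valid, with all filler bits equal to $0$ in $\mathbf x^*$ and $\mathbf 0$.

Split each product $(a_j-b_j)(X_j-X_{j+1})$ into its terms with $X_j$ and with $X_{j+1}$. Then every term of $F$ fits into $K$ consecutive positions.

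Consecutive blocks have $2h+4=2K-2k-4$ bits between them, so no interval of length $L$ meets two blocks. Every interval of length $K-1$ inside $I$ contains a lock. Also $|I|\ge2K-3\ge L$. Thus the cliques inside $I$ satisfy the hypotheses of lemma 6.

*Occurrence.* Assign each term of $F$ to one scope inside the segment which contains it. For every scope meeting the segment, prescribe the table $\frac12+\epsilon\cdot(\text{assigned terms})$, where $\epsilon>0$ is a small constant. Call the segment *planted* if all these random tables are within a tolerance of the prescribed ones.

We choose the tolerance as a positive constant so small that the deviations change any fitness difference by less than $\epsilon/(4m)$. In a planted segment all gains then have the same signs as for $F$. Moreover, if $\mathbf x_I\ne\mathbf x^*$, replacing $\mathbf x_I$ by $\mathbf x^*$ raises $f$ by at least $\epsilon/(4m)$.

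There are $\Omega(n)$ positions for segments such that no scope meets two of them. These are planted independently, each with the same positive probability. By the Chernoff bound, $\Omega(n)$ segments are planted with probability $1-e^{-\Omega(n)}$. It therefore suffices to show that $p_t(\mathbf x_I=\mathbf x^*)\to0$ in each planted segment.

*Dynamics.* The distribution $\Pi q_t$ is a Markov chain of order $L-1$. Its marginal on $I$ is the factorization of the marginal of $q_t$ on $I$, with respect to the cliques inside $I$. The flips made inside $I$ form a climb for $F$. Hence (13) and (14) hold for the marginal probabilities of $\mathbf x_I=\mathbf x^*$ and $\mathbf x_I=\mathbf 0$.

In case (b), the bounds (16) hold for arbitrary events. So the proof of theorem 5 applies unchanged.

In case (a) we claim that $\mathbf x_I$ is always independent of the remaining bits. This is true for $p_0$, and each step preserves it:

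- The set of improving bits in either part depends only on that part. Under both rules for choosing a bit, the two parts perform their own independent climbs.
- After climbing the buffers are zero, so $f$ is a sum of functions of the two parts. Boltzmann selection therefore preserves independence.
- Each buffer contains a whole separator, which is constant under $q_t$. So $\Pi q_t$ makes the two parts independent.

With zero buffers, the fitness difference between $\mathbf x_I=\mathbf x^*$ and $\mathbf x_I=\mathbf 0$ is at most $26\epsilon m$. Thus (15) holds with $26$ in place of $25$. The sum in (15) is at most $2\Gamma$, so a sufficiently small $\epsilon$ completes the proof. ◇

The constant $c$ obtained here is very small. The theorem describes long chains and makes no prediction for the sizes used in experiments.

## 5 Finite samples

With a finite population, $N$ points are sampled in each generation. Under Boltzmann selection, $N$ points are drawn from the population with replacement, with probabilities proportional to $e^{\Delta\beta_tf}$.

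The conditionals $p(\mathbf x_{B_j}\mid\mathbf x_{C_j})$ are estimated by counting in the selected points. A pseudo-count $\kappa\ge0$ may be added to every table entry. A conditional whose counts are all zero is taken to be uniform. New points are generated clique by clique.

The convergence of truncation selection and SDS in theorem 2 has no counterpart with polynomially many samples.

**Theorem 7** *Fix $k\ge3$ and consider $f_{Lock}$ with the cliques (11).*

*(a) Without hill climbing, FDA with $\kappa=0$ and a suitable constant Boltzmann schedule finds the optimum with probability at least $1-1/n$. A population of size $n^{O(1)}$ and $O(n\ln n)$ generations suffice. The constants depend on $k$.*

*(b) With hill climbing, the probability that the optimum is evaluated during the first $T$ climbs is at most*
$$T\left(\frac{k+1}{2^k}\right)^m .$$
*This holds for every hill climber, population size and pseudo-count, and for every rule which selects among the end points of earlier climbs.*

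Part (b) includes elitist selection. For any $\epsilon>0$ and sufficiently large $k$, it shows that $\Omega(2^{(1-\epsilon)n})$ climbs are needed for a constant probability of success. Part (a) is proved in the appendix.

**Proof of (b):** Call a pattern on $S_j$ *promising* if its block has at least $k-1$ ones and it does not contain two consecutive locks equal to $1$. Call a point promising if all its clique patterns are.

The optimum and all its neighbors are promising. By lemma 5(a) and (b), a climb from a point which is not promising never visits a promising point. So the optimum can be evaluated only after a promising point has been sampled.

Suppose no promising point has been sampled yet. By lemma 5(c), every selected point is $\mathbf 0$ or locked. Each clique contains a block and two consecutive locks. Hence *none* of the clique patterns of a selected point is promising.

For any value of the separator, the estimated conditional on $B_j$ is a mixture of an empirical conditional and the uniform distribution. The empirical part never produces a promising pattern. The uniform part does so with probability at most $\eta$, since $\mathbf u_j$ lies in $B_j$. The next sampled point is therefore promising with probability at most $\eta^m$. The same bound holds in the initial population. A union bound over the first $T$ points finishes the proof. ◇

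## 6 Conclusion and Outlook

An exact factorization does not by itself justify adding a hill climber to FDA. For infinite populations there are two ways to recover convergence. One is to use sufficiently strong selection, and we have found the exact requirement for Boltzmann and tournament selection. The other, for Boltzmann selection, is to enlarge the cliques until they contain the Markov blankets. On random chains this enlargement is necessary up to an additive constant, in the setting of theorem 6(a).

Several questions remain. We do not know the exact critical clique length between $2K-19$ and $2K-1$. Our counterexamples concern single-bit flips and a fixed factorization. They do not cover variable-depth search, or algorithms which learn the network from the climbed points. It would also be useful to find natural classes of functions on which hill climbing provably lowers the population size needed by FDA.

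## A Proof of theorem 7(a)

All constants depend only on $k$. Write $\pi_b\propto e^{bf_{Lock}}$, and put
$$\beta=\ln\bigl((2^k+4)m\bigr),\qquad g=\lceil\beta R\rceil,\qquad\Delta\beta=\beta/g .$$
Since $R=O(m)$, we have $g=O(n\ln n)$.

*The Boltzmann distributions.* The locks are determined by $l_1$ and the differences $|l_{i+1}-l_i|$. Hence
$$\sum_{\mathbf x}e^{-\beta D(\mathbf x)}\le(1+2^ke^{-\beta})^m(1+e^{-\beta})^{4m-3}\le e .$$
By (12),
$$\pi_\beta(\mathbf x^*)\ge e^{-\beta-1}=\Omega(1/m).\tag{17}$$
Changing the bits of one clique changes $f_{Lock}$ by $O(1)$. So for $0\le b\le\beta$, every clique pattern has probability at least $\theta$ under $\pi_b$, where $\theta=n^{-O(1)}$.

*Accumulation of errors.* For positive distributions put
$$d(p,p')=\max_{\mathbf x}\ln\frac{p(\mathbf x)}{p'(\mathbf x)}-\min_{\mathbf x}\ln\frac{p(\mathbf x)}{p'(\mathbf x)} .$$
This distance satisfies the triangle inequality. It is unchanged when the same Boltzmann selection is applied to both arguments. If $d(p,p')\le1$, then $p\ge p'/e$.

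Let $\hat p_t$ be the model of generation $t$. We show by induction that, with high probability,
$$d(\hat p_t,\pi_{t\Delta\beta})\le t/g\qquad(0\le t\le g).\tag{18}$$
This is true for $t=0$. Suppose it holds for some $t<g$, and let $\bar q\propto\hat p_te^{\Delta\beta f_{Lock}}$. Then $\Pi\bar q=\bar q$ by lemma 1(b), and $d(\bar q,\pi_{(t+1)\Delta\beta})\le t/g$. Every clique pattern has probability at least $\theta/e$ under both $\hat p_t$ and $\bar q$.

Since $\Delta\beta R\le1$, the selection weights can be scaled to lie in $[1,e]$. Put $\xi=1/(12mg)$ and fix a clique pattern. We apply the Chernoff bound to three sums:

- the total weight of the population;
- the weight of the points with this pattern;
- the number of selected points with this pattern, conditionally on the population.

With probability $1-O(\exp(-\Omega(\xi^2\theta N)))$, all three are within a factor $e^{\pm\xi}$ of their means. The selected frequency of the pattern is then within a factor $e^{\pm3\xi}$ of its probability under $\bar q$.

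If this holds for all clique patterns, it also holds for all separator patterns. Formula (1) has fewer than $2m$ factors, so
$$d(\hat p_{t+1},\bar q)\le12m\xi=1/g .$$
This proves (18) for $t+1$.

There are $O(mg)$ pairs of a clique pattern and a generation. For a suitable $N=O(\xi^{-2}\theta^{-1}\ln n)=n^{O(1)}$, the induction succeeds with probability at least $1-1/(2n)$. By (17) and (18) we then have $\hat p_g(\mathbf x^*)=\Omega(1/m)$. The population sampled from $\hat p_g$ misses the optimum with probability $\exp(-\Omega(N/m))\le1/(2n)$. ◇

## References

Benito, I., Lutzeyer, J. F., and Doerr, B. (2026). A fresh look at Lamarckian evolution and the Baldwin effect. arXiv:2605.28703.

Crow, J. F. and Kimura, M. (1965). Evolution in sexual and asexual populations. *The American Naturalist*, 99:439–450.

Deb, K. and Goldberg, D. E. (1993). Analyzing deception in trap functions. In *Foundations of Genetic Algorithms 2*, pages 93–108. Morgan Kaufmann.

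Lauritzen, S. L. (1996). *Graphical Models*. Clarendon Press, Oxford.

Mahnig, T. and Mühlenbein, H. (2001). A new adaptive Boltzmann selection schedule SDS. In *Proceedings of the Congress on Evolutionary Computation*. IEEE.

Mühlenbein, H. (2009). Convergence theorems of estimation of distribution algorithms. Manuscript. A version appeared in *Markov Networks in Evolutionary Computation*, Springer, 2012.

Mühlenbein, H. and Mahnig, T. (2002). Evolutionary optimization and the estimation of search distributions with applications to graph bipartitioning. *International Journal of Approximate Reasoning*, 31(3):157–192.

Mühlenbein, H., Mahnig, T., and Ochoa, A. (1999). Schemata, distributions and graphical models in evolutionary optimization. *Journal of Heuristics*, 5(2):215–247.

Neumann, F., Sudholt, D., and Witt, C. (2008). Rigorous analyses for the combination of ant colony optimization and local search. In *Ant Colony Optimization and Swarm Intelligence*, LNCS 5217, pages 132–143. Springer.

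Park, S.-C. and Krug, J. (2011). Bistability in two-locus models with selection, mutation, and recombination. *Journal of Mathematical Biology*, 62:763–788.

Radetic, E., Pelikan, M., and Goldberg, D. E. (2009). Effects of a deterministic hill climber on hBOA. In *Proceedings of GECCO 2009*, pages 437–444. ACM.

Sudholt, D. (2009). The impact of parametrization in memetic evolutionary algorithms. *Theoretical Computer Science*, 410(26):2511–2528.

Zhang, Q. (2004). On the convergence of a factorized distribution algorithm with truncation selection. *Complexity*, 9(4):17–23.

Zhang, Q. and Mühlenbein, H. (2004). On the convergence of a class of estimation of distribution algorithms. *IEEE Transactions on Evolutionary Computation*, 8(2):127–136.
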